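# Basis selection in arrays with one long direction: a cube-root algorithm and a matching sum-of-squares lower bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioned basis array factorization compresses an $I_1\times\cdots\times I_N$ array by keeping a prescribed number of fixed basis vectors in each direction. Its reconstruction error is within a constant factor of the best selection, yet it can retain none of the energy. We study how well the retained energy can be approximated when one direction, such as time, is much longer than the others. For every fixed order $N$ and all ranks, we give a deterministic polynomial-time algorithm with ratio $O((I_1\cdots I_{N-1})^{1/3})$, independent of $I_N$. We then prove a matching lower bound for the sum-of-squares hierarchy. For polynomially related $I_1,\dots,I_{N-1}$, a polynomially longer last direction and suitable ranks, the integrality gap is at least $(I_1\cdots I_{N-1})^{1/3-\varepsilon}$, even at a level that is a small power of $I_1$. For matrices, level two already has gap at most $I_1^{1/3}+2$, so the exponent of the hierarchy is exactly $1/3$. The lower bound is unconditional, but it concerns these relaxations and is not an NP-hardness result.

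**Keywords:** Array factorization, basis selection, densest subgraph, approximation algorithms, sum-of-squares

## 1. Introduction

Motion data are often stored as arrays indexed by body position, time and trial. To analyze such data from snakes, Gong et al. (2016) expand an array in predetermined orthonormal bases and keep a few basis vectors in each direction. They call the choice that retains the most energy *low rank optimal reconstruction* (LROR), and prove that finding it is NP-hard. Their algorithm, conditioned basis array factorization (CBAF), has reconstruction error at most three times the optimum on third-order arrays.

Minimizing the error and maximizing the retained energy have the same exact solutions, but a guarantee for the first objective does not transfer to the second. Section 2.3 gives an array on which CBAF retains nothing. This leaves open how well the objective that defines LROR can be approximated.

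The shape of the data suggests how to measure the answer. The snake arrays have 8 joints, 21 trials and 128 frames. Frames can be added almost freely, so it is natural to ask for a guarantee that does not deteriorate as one direction grows.

We show that such a guarantee exists, and that each short direction costs the cube root of its length (Theorem 3.1). Our main result is that the sum-of-squares hierarchy cannot improve this exponent (Theorem 4.1). For graphs and hypergraphs with a single vertex set, the known integrality gaps have exponent $1/4$ for each direction but one (Chlamtáč and Manurangsi, 2018; Jones et al., 2023). One long direction raises this to $1/3$. All proofs are in the Appendix.

## 2. Basis selection

### 2.1. Dense subgraphs and subarrays

LROR is a weighted, partite form of the densest $k$-subhypergraph problem. For graphs on $n$ vertices, Feige et al. (2001) obtained a ratio slightly better than $n^{1/3}$, and Bhaskara et al. (2010) obtained $n^{1/4+\varepsilon}$. For 3-uniform hypergraphs, Chlamtáč et al. (2016) obtained $O(n^{0.698})$. Chuzhoy et al. (2022) reduce the bipartite problem with two cardinalities to the graph problem, at the cost of squaring its size. In all of these bounds $n$ counts every vertex, including those of a long direction.

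On the negative side, Chlamtáč and Manurangsi (2018) proved a gap of $n^{(N-1)/4-o(1)}$ for $N$-uniform hypergraphs at nearly logarithmic levels of the Sherali–Adams hierarchy. Bhaskara et al. (2012) proved polynomial gaps for graphs in the stronger sum-of-squares hierarchy, and Jones et al. (2023) raised these to $n^{1/4-\varepsilon}$. Our gap is $n^{(N-1)/3-\varepsilon}$, where $n$ is the length of the short directions. It is not an improvement when measured against the total number of vertices.

### 2.2. Mathematical preliminaries

Let $\mathcal C$ be the core array of the data in the given orthonormal bases, and let $w$ be the array of its squared entries. Every core arises from some data array, so our results hold for any conditioned bases, including sinusoids. For algorithmic statements the entries of $w$ are rational.

We put $M=N-1$ and write an index as $(x,r)$, where $x=(x_1,\dots,x_M)$ and $r\in[I_N]$. The entries with a fixed $r$ form a *slice*.

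**Definition.** Given ranks $1\le R_k\le I_k$, a *box* is a product $J_1\times\cdots\times J_N$ with $J_k\subseteq[I_k]$ and $|J_k|=R_k$. Its *energy* is the sum of $w$ over it. The largest energy of a box is denoted by $\mathrm{OPT}$.

**Definition.** A *fractional selection* in direction $k$ is a vector $v^k\in[0,1]^{I_k}$ with sum at most $R_k$. The energy of $N$ fractional selections is

$$F(v^1,\dots,v^N)=\sum_{i_1,\dots,i_N}w(i_1,\dots,i_N)\prod_k v^k_{i_k}.$$

The function $F$ is linear in each $v^k$, with nonnegative coefficients. Replacing $v^k$ by the indicator of the $R_k$ largest coefficients therefore never decreases it. In particular, $F\le\mathrm{OPT}$ on fractional selections.

**Definition.** To *complete* $v^1,\dots,v^M$ is to choose the best $R_N$ slices for them, and then make this replacement in directions $1,\dots,M$ in turn. The result is a box of energy at least $F(v^1,\dots,v^M,\mathbf 1_J)$ for every set $J$ of $R_N$ slices.

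**Definition.** Let $2D\ge N$. A *level-$D$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ in variables $y_{k,i}$, such that:

- $\tilde{\mathbb E}\,1=1$;
- $\tilde{\mathbb E}\,g^2\ge0$ whenever $\deg g\le D$;
- $\tilde{\mathbb E}$ vanishes on multiples of $y_{k,i}^2-y_{k,i}$ and of $\sum_i y_{k,i}-R_k$.

The sum-of-squares value $\mathrm{SOS}_D$ is the maximum of $\tilde{\mathbb E}\,F(y)$. The *integrality gap* is $\mathrm{SOS}_D/\mathrm{OPT}$.

An approximation ratio proved by comparison with $\mathrm{SOS}_D$, or with any weaker relaxation, is at least the integrality gap.

### 2.3. Lost energy: An example

Take a $2\times2\times2$ core with ones at $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$, and zeros elsewhere. Let all ranks be one. CBAF keeps, separately in each direction, the index with the largest total energy. It therefore selects $(1,1,1)$. Its error is $\sqrt3$ against an optimum of $\sqrt2$, but it retains energy $0$ against an optimum of $1$.

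## 3. Selection with conditional energies

The example fails because total energies do not record which indices occur together. We use energies conditioned on other indices.

For $0\le k\le M$, let $W_k(x_1,\dots,x_k,r)$ be the sum of $w(x,r)$ over $x_{k+1},\dots,x_M$. A *context* for direction $k\le M$ is a tuple $T=(x_1,\dots,x_{k-1},r)$ with $W_{k-1}(T)>0$. It defines a probability vector and a fractional selection:

$$p_T(x_k)=\frac{W_k(x_1,\dots,x_k,r)}{W_{k-1}(T)},\qquad v_T(x_k)=\min\{1,R_k\,p_T(x_k)\}.\tag{1}$$

> **Algorithm 1.** Selection with conditional energies.
>
> 1. If $N=1$, return the $R_1$ largest entries.
> 2. Complete the uniform selections $v^k\equiv R_k/I_k$, $k\le M$.
> 3. For every tuple of contexts $(T_1,\dots,T_M)$, one per direction, complete $v_{T_1},\dots,v_{T_M}$.
> 4. For every value $\tau$ taken by $w$, set the entries below $\tau$ to zero and sum over $r$. Run the algorithm on this array of order $M$, and complete its output in $w$.
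> 5. Return the best box found.

**Theorem 3.1.** *For fixed $N$, Algorithm 1 runs in polynomial time. For all dimensions, ranks and nonnegative $w$, it returns a box of energy at least $\mathrm{OPT}/\rho_N$, where*

$$\rho_N=\sum_{j=0}^{N-1}\prod_{k=1}^{j}(2I_k)^{1/3}\;<\;5\prod_{k=1}^{N-1}(2I_k)^{1/3}.$$

Any direction may be placed last, and the ratio does not depend on its length even logarithmically. Returning the better of this box and the CBAF box also preserves the error guarantee of CBAF, because the squared error is the total energy minus the retained energy.

For matrices, the three kinds of candidates are close to the three basic procedures of Feige et al. (2001). Searching within one slice also appears in Chlamtáč et al. (2016). Our analysis treats all directions at once through the chain rule for entropy, in the manner of entropy bounds for counting trees (Kopparty and Rossman, 2011).

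## 4. Limits of basis selection

### 4.1. The exponent one third

**Theorem 4.1.** *Fix $N\ge2$, $b\ge1$, $0<\delta<1/2$ and $\varepsilon>0$. Let $n$ be sufficiently large, let $n\le I_1,\dots,I_{N-1}\le n^b$, and put $D=\lceil n^\delta\rceil$. There are a length $I_N\le n^{O(1)}$, ranks $R_1,\dots,R_N$ and a core with entries in $\{0,1\}$ such that*

$$\frac{\mathrm{SOS}_D}{\mathrm{OPT}}\;\ge\;n^{-\varepsilon}\prod_{k=1}^{N-1}\left(\frac{I_k}{n^{2\delta}}\right)^{1/3}.\tag{2}$$

*The exponent in the bound on $I_N$ depends only on $N,b,\delta,\varepsilon$.*

The right side of (2) is at least $(I_1\cdots I_{N-1})^{1/3-2\delta/3-\varepsilon}$. It therefore matches Theorem 3.1 as $\delta$ and $\varepsilon$ tend to zero, for every polynomially related choice of short directions. A polynomial gap also survives at level $n^\delta$ for every $\delta<1/2$.

For matrices, the hierarchy itself attains the exponent.

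**Theorem 4.2.** *For $N=2$, all ranks and all nonnegative $w$, we have $\mathrm{SOS}_2\le(I_1^{1/3}+2)\,\mathrm{OPT}$.*

### 4.2. Construction of the arrays

Choose a constant $\gamma>0$ with $\delta+2\gamma<1/2$ and $\gamma\le\varepsilon/(2M)$. For $k\le M$, set

$$h=\lceil n^{\delta+2\gamma}\rceil,\qquad d_k=\lfloor(I_k/h^2)^{1/3}\rfloor,\qquad R_k=hd_k^2.$$

Also set

$$R_N=\Big(\sum_{k\le M}R_k\Big)\prod_{k\le M}d_k,\qquad a=b(N+1),\qquad \kappa=\Big\lceil\frac{a+1}{\gamma}\Big\rceil,\qquad t=4\kappa,\qquad L=\lceil n^{3at}\rceil.$$

**Zones.** In direction $k\le M$, mark out $hd_k$ disjoint *zones* of $R_k$ indices each. They fit because $h^2d_k^3\le I_k$. Each zone has $d_k$ *pointers*, which are variables ranging over the indices of that zone. Direction $k$ thus has exactly $R_k$ pointers.

**Scopes.** To draw a *scope*, choose in each direction $k\le M$ a uniformly random set of $d_k$ zones, and one uniformly random pointer from each chosen zone. Draw $R_N$ scopes independently.

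**Slices.** For each scope, draw $L$ independent uniform assignments to its pointers. Each assignment becomes a slice $r$, so $I_N=R_NL$. Let $S_{r,k}$ be the set of $d_k$ indices that the assignment points to in direction $k$, and put

$$w(x,r)=\prod_{k\le M}\mathbf 1[x_k\in S_{r,k}].\tag{3}$$

An assignment of all the pointers that agreed with one slice from every scope would give a box of energy $R_N\prod_k d_k$. The relaxation behaves as though such an assignment exists. A true box collects only a polylogarithmic amount of energy per slice on average.

Transferring gaps from constraint satisfaction in this way follows Tulsiani (2009) and Bhaskara et al. (2012). In the usual reduction each variable has its own set of indices, here of size about $I_k/R_k$. With our parameters, a box could then contain essentially all the values of one scope, and so collect its slices. The zones prevent this. Sharing a zone gives each pointer $R_k$ possible values, while the selection of an index still depends only on the pointers of one zone.

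## 5. Conclusions and future work

With one direction of unrestricted length, the retained energy can be approximated within a constant times the cube root of the product of the other lengths. Sum-of-squares relaxations of level $n^{o(1)}$ cannot lower this exponent. These are worst-case statements, and they do not affect the accuracy that Gong et al. (2016) report on snake data.

Three questions remain. The first is whether the lower bound extends to all polynomial-time algorithms under a standard complexity assumption. The second is whether Theorem 4.2 extends to $N\ge3$, where our upper bound comes from Algorithm 1 and not from rounding the relaxation. The third is how long the last direction must be, since the exponent of $I_N$ in our construction grows as $\varepsilon$ shrinks.

## Appendix A: Proofs

### Running time of Algorithm 1

Let $\Pi=I_1\cdots I_N$, with $N$ fixed. A completion takes $O(\Pi\log 2\Pi)$ arithmetic operations. Each direction has at most $\Pi$ contexts, so step 3 performs at most $\Pi^{N-1}$ completions. Step 4 makes at most $\Pi$ calls of order $N-1$. By induction the total is $O(\Pi^N\log 2\Pi)$ operations, on numbers of polynomial bit length.

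### The integrality gap

A *block* is either a scope or the set of pointers of one zone. Separately drawn scopes count as different blocks. For a family $\mathcal G$ of blocks, define its total size and its *overlap* by

$$\|\mathcal G\|=\sum_{\beta\in\mathcal G}|\beta|,\qquad \operatorname{ov}(\mathcal G)=\|\mathcal G\|-\Big|\bigcup\mathcal G\Big|.$$

A distribution on the assignments of a block is *$t$-wise uniform* if its marginal on every set of at most $t$ pointers is uniform. For large $n$, both the number of blocks and $\sum_{k\le M}d_kR_k$ are at most $n^a$.

**Lemma A.1.** *With probability $1-o(1)$, the construction has the following properties.*

1. *Every family $\mathcal G$ of at most $12tD$ blocks has $\operatorname{ov}(\mathcal G)\le\kappa|\mathcal G|$.*
2. *The $L$ assignments of each scope support a $t$-wise uniform distribution.*
3. *$\mathrm{OPT}\le R_N(1+\Delta^M)$, where $\Delta=O(\log n)$.*

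Property 2 is a crude form of a phenomenon studied by Austrin and Håstad (2011).

*Proof.* **Property 1.** Fix $j\le12tD$ blocks. Expose the zone blocks first; these are disjoint. Then expose the pointers of the scopes one at a time. The overlap is the number of steps that repeat a pointer.

At a step in direction $k$, the new pointer is uniform among at least $(h-1)d_k^2$ candidates, of which at most $jd_k$ have been seen. The conditional probability of a repeat is thus at most $2j/(hd_k)$. These bounds sum to at most $2Mj^2/h$ over all steps. The probability of at least $\kappa j$ repeats is therefore at most

$$\frac{(2Mj^2/h)^{\kappa j}}{(\kappa j)!}\le\left(\frac{2eMj}{\kappa h}\right)^{\kappa j}\le n^{-\gamma\kappa j}\le n^{-(a+1)j},$$

where we used $j/h=O(n^{-2\gamma})$. There are at most $n^{aj}$ families of size $j$, and $\sum_{j\ge1}n^{-j}=o(1)$.

**Property 2.** Identify each zone with a cyclic group, and put $Q=n^{at}$. A scope has at most $Q$ characters involving at most $t$ pointers, and at most $Q^2$ involving at most $2t$. By Hoeffding's inequality, the sample mean of a nontrivial character exceeds $1/(4Q)$ in modulus with probability at most $4e^{-L/(64Q^2)}$. Since $L\ge Q^3$, with probability $1-o(1)$ this happens for none of these characters in any scope.

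Suppose that the samples of some scope nevertheless support no $t$-wise uniform distribution. By the separating hyperplane theorem, there is a real function $f$ that is positive on all its samples and is a combination of nontrivial characters involving at most $t$ pointers. Normalize so that $\mathbb Ef^2=1$ under the uniform distribution.

The moduli of the coefficients of $f$ sum to at most $\sqrt Q$. Hence $|f|\le\sqrt Q$, the sample mean of $f$ is at most $1/(4\sqrt Q)$, and the sample mean of $f^2$ is at least $3/4$. But $f^2\le\sqrt Q\,f$ on the samples, which gives $3/4\le1/4$, a contradiction.

**Property 3.** Condition on the scopes, so that the slices are independent. Let $\Delta$ be the least integer with $\Delta!\ge I_Nn^{b+1}$. Then $\Delta=O(\log n)$.

Fix $k\le M$ and a set $J_k$ of $R_k$ indices. The zones of a scope are disjoint and have size $R_k$. Thus $|S_{r,k}\cap J_k|$ is a sum of independent indicators with total mean at most one, and it reaches $\Delta$ with probability at most $1/\Delta!$. The probability that this happens for at least $R_k$ slices is at most

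$$(I_N/\Delta!)^{R_k}\le n^{-(b+1)R_k}.$$

There are at most $n^{bR_k}$ sets $J_k$, so with probability $1-o(1)$ this occurs for no $k$ and no $J_k$.

In any box, all but at most $\sum_{k\le M}R_k$ slices then contribute at most $\Delta^M$ each. The exceptional slices contribute at most $\prod_k d_k$ each, and so at most $R_N$ in total. ∎

The next lemma is a variant of the theorem of Kothari et al. (2017). Its closure and local orthogonalization arguments come from that paper and from Barak et al. (2015). We give a full proof because our blocks can be much larger than $D$, and an arbitrary function of a block must count as having degree one.

Here $\mathbb E$ denotes expectation over a uniform assignment $X$ of all the pointers, and densities are relative to the uniform distribution.

**Lemma A.2.** *Assume property 1 of Lemma A.1. For each block $\beta$, let $f_\beta$ be the density of a $t$-wise uniform distribution on its assignments. There is a linear functional $\tilde{\mathbb E}$ on functions of $X$ such that:*

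- *(a) $\tilde{\mathbb E}\,1=1$.*
- *(b) $\tilde{\mathbb E}\,g^2\ge0$ if $g$ is a sum of functions that each depend on at most $D$ blocks.*
- *(c) $\tilde{\mathbb E}\,g=0$ if $g$ depends on a family of at most $D$ blocks, and $gf_\beta\equiv0$ for some $\beta$ in that family.*

*Proof.* Put $s=tD$ and $\varphi_\beta=f_\beta-1$. Write $f_{\mathcal G}$ and $\varphi_{\mathcal G}$ for the products over a family $\mathcal G$. By $t$-wise uniformity,

$$\text{averaging }\varphi_\beta\text{ over all but at most }t\text{ of its pointers gives zero.}\tag{4}$$

Define

$$\tilde{\mathbb E}\,g=\sum_{|\mathcal G|\le6s}\mathbb E[g\,\varphi_{\mathcal G}].$$

**Step 1: Large families do not contribute.** Suppose that $g$ depends only on the blocks of $\mathcal H$, that $|\mathcal G\cup\mathcal H|\le12s$, and that $\mathbb E[g\varphi_{\mathcal G}]\ne0$. By (4), each block of $\mathcal G\setminus\mathcal H$ shares more than $t$ pointers with the other blocks of $\mathcal G\cup\mathcal H$. Shared pointers account for at most $2\operatorname{ov}(\mathcal G\cup\mathcal H)$ incidences between blocks and pointers. Therefore

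$$4\kappa|\mathcal G\setminus\mathcal H|\le2\kappa\big(|\mathcal G\setminus\mathcal H|+|\mathcal H|\big),$$

and so $|\mathcal G|\le2|\mathcal H|$. Taking $\mathcal H=\emptyset$ proves (a).

**Step 2: Closure.** Let $|\mathcal H|\le s$. Among families $\mathcal K\supseteq\mathcal H$ of at most $12s$ blocks, choose a largest one that maximizes $\operatorname{ov}(\mathcal K)-2\kappa|\mathcal K|$. Call it the *closure* of $\mathcal H$, and put $U=\bigcup\mathcal K$. Since

$$-\kappa|\mathcal K|\ge\operatorname{ov}(\mathcal K)-2\kappa|\mathcal K|\ge-2\kappa|\mathcal H|,$$

we have $|\mathcal K|\le2s$. By the choice of $\mathcal K$, every nonempty family $\mathcal G'$ of at most $10s$ blocks outside $\mathcal K$ satisfies

$$\|\mathcal G'\|-\Big|\bigcup\mathcal G'\setminus U\Big|<\frac t2\,|\mathcal G'|.\tag{5}$$

If $g$ depends on $\mathcal K$ and at most $s$ further blocks, then

$$\tilde{\mathbb E}\,g=\sum_{\mathcal G\cap\mathcal K=\emptyset,\ |\mathcal G|\le6s}\mathbb E[g\,f_{\mathcal K}\,\varphi_{\mathcal G}].\tag{6}$$

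To see this, expand $f_{\mathcal K}=\prod_{\beta\in\mathcal K}(1+\varphi_\beta)$. Every family of size at most $6s$ appears exactly once. The other families that appear have size in $(6s,8s]$, and contribute zero by Step 1.

**Step 3: Conditioning on a closure.** A *cell* $B$ consists of some blocks and some single pointers. Its weight is

$$\omega(B)=t\cdot\#\text{blocks}+\#\text{single pointers}.$$

We consider only cells of weight at most $s$. Every pointer lies in a zone block, so the pointers of a cell are covered by at most $s$ blocks.

Let $\psi$ be a function of the pointers of $B$, and let $\mathcal G$ be as in (6). We claim that if $\mathbb E[\psi\varphi_{\mathcal G}\mid X_U]$ is not identically zero, then it is a function of a cell $B'$ whose pointers lie in $U$, where

$$\omega(B')<\omega(B),\qquad\text{or else}\qquad B'=B\ \text{ and }\ \mathcal G=\emptyset.\tag{7}$$

Suppose that $B$ has $\alpha$ blocks outside $\mathcal K$ and $\alpha'$ single pointers outside $U$. Let $\mathcal G'$ be the union of $\mathcal G$ and these $\alpha$ blocks, and put $\Gamma=U\cap\bigcup\mathcal G'$. Form $B'$ from the blocks of $B$ in $\mathcal K$, the single pointers of $B$ in $U$, and the pointers of $\Gamma$. The conditional expectation depends only on $B'$, and

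$$\omega(B')\le\omega(B)-t\alpha-\alpha'+|\Gamma|.$$

If $\mathcal G'$ is empty, (7) follows at once. Otherwise let $u=|\bigcup\mathcal G'\setminus U|$, and let $u_1$ count those of these $u$ pointers that lie in exactly one block of $\mathcal G'$. Counting incidences gives $\|\mathcal G'\|\ge|\Gamma|+2u-u_1$. Together with (5), this yields

$$u_1>|\Gamma|+\|\mathcal G'\|-t|\mathcal G'|.$$

Now take one of the $|\mathcal G'|-\alpha$ blocks $\beta\in\mathcal G'$ that are not blocks of $B$. Consider its pointers that are counted by $u_1$ and are not single pointers of $B$. They lie outside $U$ and occur in no factor of $\psi\varphi_{\mathcal G}$ other than $\varphi_\beta$. By (4), there are at most $|\beta|-t$ of them. Summing over the blocks of $\mathcal G'$,

$$u_1\le\|\mathcal G'\|-t(|\mathcal G'|-\alpha)+\alpha'.$$

The two bounds give $|\Gamma|<t\alpha+\alpha'$, which proves the claim.

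Apply the claim to the empty cell, with $\psi=1$. No cell has smaller weight, so only $\mathcal G=\emptyset$ survives in (6). Hence

$$\tilde{\mathbb E}\,g=\mathbb E[g\,f_{\mathcal K}]\qquad\text{whenever }g\text{ depends only on }U.\tag{8}$$

Taking $\mathcal K$ to be the closure of the family in (c) proves (c).

**Step 4: Positivity.** List the cells $B_1,B_2,\dots$ in order of nondecreasing weight. Let $V_j$ be the span of the functions of the first $j$ cells, with $V_0=\{0\}$. We show by induction that $\tilde{\mathbb E}$ is nonnegative on squares from $V_j$.

Let $\psi$ be a function of $B_j$. Let $\mathcal K$ be the closure of a family of at most $s$ blocks covering $B_j$, and let $U=\bigcup\mathcal K$. Let $V'\subseteq V_{j-1}$ be spanned by the functions of those earlier cells whose pointers lie in $U$. The form $(g,g')\mapsto\mathbb E[gg'f_{\mathcal K}]$ is positive semidefinite. We can therefore choose $\psi_0\in V'$ so that $g=\psi-\psi_0$ is orthogonal to $V'$ in this form.

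If $\psi'$ is a function of any earlier cell, then (6) gives

$$\tilde{\mathbb E}[g\psi']=\sum_{\mathcal G}\mathbb E\big[g\,f_{\mathcal K}\,\mathbb E[\psi'\varphi_{\mathcal G}\mid X_U]\big]=0,$$

because each conditional expectation lies in $V'$ by (7). Every element of $V_j$ has the form $g+g'$, with $g$ as above and $g'\in V_{j-1}$. By (8) and induction,

$$\tilde{\mathbb E}(g+g')^2=\mathbb E[g^2f_{\mathcal K}]+\tilde{\mathbb E}(g')^2\ge0.$$

Any family of at most $D$ blocks is a cell, so (b) follows. ∎

*Proof of Theorem 4.1.* Fix an outcome satisfying Lemma A.1. Apply Lemma A.2 with $f_\beta=1$ for zone blocks and with the densities from property 2 for scopes. We define a box as a function of $X$.

- In each zone of direction $k$, select the indices that its pointers point to. Add the lowest-numbered other indices of the zone until exactly $d_k$ are selected.
- For each scope, select its first slice that agrees with $X$. If there is none, select its first slice.

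Let $y_{k,i}(X)$ indicate that index $i$ of direction $k$ is selected. Each $y_{k,i}$ is a $\{0,1\}$-valued function of one block, and $\sum_i y_{k,i}=R_k$ identically. By (a) and (b), substituting these functions into $\tilde{\mathbb E}$ gives a level-$D$ pseudo-expectation.

Suppose that $w(x,r)=1$ and that $r$ belongs to the scope $\beta$. Wherever $f_\beta>0$, the selected slice of $\beta$ agrees with $X$. If that slice is $r$, then every $x_k$ is selected. Thus

$$y_{N,r}\Big(\prod_{k\le M}y_{k,x_k}-1\Big)f_\beta\equiv0.$$

The factor multiplying $f_\beta$ depends on $N\le D$ blocks, one of which is $\beta$. By (c),

$$\tilde{\mathbb E}\,F(y)=\Big(\prod_{k\le M}d_k\Big)\sum_r\tilde{\mathbb E}\,y_{N,r}=R_N\prod_{k\le M}d_k.$$

By property 3, the gap is at least $\prod_k d_k/(1+\Delta^M)$. Finally,

$$d_k\ge\tfrac14\,(I_k/n^{2\delta})^{1/3}\,n^{-4\gamma/3}\qquad\text{and}\qquad \frac{4\gamma M}{3}\le\frac{2\varepsilon}{3},$$

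so (2) holds for large $n$. ∎

### Approximation guarantee of Algorithm 1

We use induction on $N$. The algorithm is exact for $N=1$, and $\rho_1=1$. Let $N\ge2$ and $\mathrm{OPT}>0$, and let $A$ be the energy returned. Step 2 ensures that $A>0$. Fix an optimal box $J_1^*\times\cdots\times J_N^*$. Call an entry *heavy* if it exceeds $A/R_N$, and *light* otherwise.

**Lemma A.3.** *The heavy entries of the optimal box have total energy at most $\rho_{N-1}A$.*

*Proof.* Let this total be $P'$, and assume $P'>0$. Consider step 4 with $\tau$ equal to the smallest heavy value. By induction, it finds sets $J_1,\dots,J_M$ such that the heavy entries in $J_1\times\cdots\times J_M\times[I_N]$ have energy at least $P'/\rho_{N-1}$.

These entries occupy fewer than $R_N$ slices, since otherwise the completion would have energy greater than $A$. The completion therefore has at least their total energy, and $A\ge P'/\rho_{N-1}$. ∎

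**Lemma A.4.** *The light entries of the optimal box have total energy $P\le A\prod_{k\le M}(2I_k)^{1/3}$.*

*Proof.* Assume $P>0$. Let $(X_1,\dots,X_M,Z)$ be a random light entry of the optimal box, drawn with probability $\mu=w/P$. We also write $\mu$ for its marginal and conditional laws, and $H$ for Shannon entropy. Put

$$Y_k=(X_1,\dots,X_{k-1},Z),\qquad \eta_k=H(X_k\mid Y_k),\qquad \zeta_k=\mathbb E\log\frac{\mu(X_k\mid Y_k)}{p_{Y_k}(X_k)}.$$

Every atom of $\mu$ has mass at most $A/(R_NP)$, and $Z$ takes at most $R_N$ values. By the chain rule,

$$\sum_k\eta_k=H(X,Z)-H(Z)\ge\log\frac PA.\tag{9}$$

Step 2 of the algorithm gives $A\ge\prod_{k\le M}(R_k/I_k)\sum_{r\in J_N^*}W_0(r)$. The product $\prod_k p_{Y_k}(X_k)$ telescopes to $w(X,Z)/W_0(Z)$. By Jensen's inequality,

$$\sum_k\zeta_k=\mathbb E\log\frac{W_0(Z)}{P\mu(Z)}\le\log\frac{\sum_{r\in J_N^*}W_0(r)}{P}\le\sum_{k\le M}\log\frac{I_k}{R_k}-\log\frac PA.\tag{10}$$

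Next write $v_T=p_T/q_T$, where $q_T=\max\{p_T,1/R_k\}$. The sum of $q_T$ over $J_k^*$ is at most $2$. Jensen's inequality gives $\mathbb E\log\big(q_{Y_k}(X_k)/\mu(X_k\mid Y_k)\big)\le\log2$, and hence

$$\mathbb E\log v_{Y_k}(X_k)\ge-\zeta_k-\log2.\tag{11}$$

Let $\bar v_k=\sum_T\mu(Y_k=T)\,v_T$. For each value $x$ of $X_k$, keeping only the contexts with $\mu(T\mid x)>0$ gives

$$\bar v_k(x)\ge\sum_{T:\ \mu(T\mid x)>0}\mu(T\mid x)\,\frac{\mu(x)}{\mu(x\mid T)}\,v_T(x).$$

Apply Jensen's inequality to this average, and use (11) and $H(X_k)\le\log R_k$. We obtain

$$\mathbb E\log\bar v_k(X_k)\ge\eta_k-H(X_k)+\mathbb E\log v_{Y_k}(X_k)\ge\eta_k-\zeta_k-\log(2R_k).\tag{12}$$

Now draw contexts $T_1,\dots,T_M$ independently, with $T_k$ distributed as $Y_k$. Step 3 of the algorithm tries every outcome, so by multilinearity

$$A\ge F(\bar v_1,\dots,\bar v_M,\mathbf 1_{J_N^*})\ge P\;\mathbb E\prod_{k\le M}\bar v_k(X_k).$$

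A last use of Jensen's inequality, followed by (12), (9) and (10), gives

$$\log\frac AP\ \ge\ \sum_{k\le M}\big(\eta_k-\zeta_k-\log(2R_k)\big)\ \ge\ 2\log\frac PA-\sum_{k\le M}\log(2I_k).$$

Thus $(P/A)^3\le\prod_{k\le M}2I_k$. ∎

*Proof of Theorem 3.1.* The running time was bounded above. Adding Lemmas A.3 and A.4 gives $\mathrm{OPT}\le\rho_NA$. Consecutive terms of $\rho_N$ grow by a factor of at least $2^{1/3}$. Their sum is therefore at most $(1-2^{-1/3})^{-1}<5$ times the last term. ∎

### Level two for matrices

*Proof of Theorem 4.2.* Assume $\mathrm{OPT}>0$. Write $y_x$ and $z_r$ for the variables of the two directions, and fix a level-2 pseudo-expectation. For any two variables $\xi$ and $\xi'$, both $\xi\xi'$ and $\xi(1-\xi')$ equal their own squares modulo the constraints. Hence

$$0\le\tilde{\mathbb E}[\xi\xi']\le\tilde{\mathbb E}\,\xi\le1.$$

It follows that $\tilde{\mathbb E}y$ and $\tilde{\mathbb E}z$ are fractional selections. Likewise, $(\tilde{\mathbb E}[z_rz_{r'}])_{r'}$ is $\tilde{\mathbb E}z_r$ times a fractional selection.

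Put $\tau=\mathrm{OPT}/R_2$, and let $J$ be the $R_2$ slices with the largest sums $W_0(r)$. The uniform selection in direction 1 shows that $\sum_{r\in J}W_0(r)\le(I_1/R_1)\,\mathrm{OPT}$. Consequently every slice outside $J$ has sum at most $\tau I_1/R_1$, and

$$\tilde{\mathbb E}\,F\le\sum_rW_0(r)\,\tilde{\mathbb E}z_r\le\frac{I_1}{R_1}\,\mathrm{OPT}.\tag{13}$$

Split the entries into three parts.

- The entries in the slices $J$ contribute at most $F(\tilde{\mathbb E}y,\mathbf 1_J)\le\mathrm{OPT}$.
- The other entries that exceed $\tau$ also contribute at most $\mathrm{OPT}$. Indeed, over any $R_1$ indices they occupy fewer than $R_2$ slices, and so have total at most $\mathrm{OPT}$. This bound extends to the fractional selection $\tilde{\mathbb E}y$.
- The remaining entries form an array $u$ with slices $u_r$. Let $P$ be its contribution.

Since $u\le\tau$,

$$P\le\tau R_1R_2=R_1\,\mathrm{OPT}.\tag{14}$$

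With $c=\tau\max\{1,I_1/R_1^2\}$, each $u_r/c$ is a fractional selection in direction 1. The Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ gives

$$P^2\le R_1\sum_{r,r'}\tilde{\mathbb E}[z_rz_{r'}]\,\langle u_r,u_{r'}\rangle\le R_1\,c\,\mathrm{OPT}\sum_r\tilde{\mathbb E}z_r=\max\Big\{R_1,\frac{I_1}{R_1}\Big\}\,\mathrm{OPT}^2.\tag{15}$$

If $I_1/R_1\le I_1^{1/3}$, the theorem follows from (13). If $R_1\le I_1^{1/3}$, it follows from (14). Otherwise both $R_1$ and $I_1/R_1$ are below $I_1^{2/3}$, and it follows from (15). ∎
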